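# Matching Bounds for Approximate Maximization of the Probability of Lognormal Portfolio Return

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that a long-only portfolio of $n$ assets with a nondegenerate joint lognormal law reaches a given return. Sakalauskas (2004) maximized it by a Monte-Carlo method aimed at stationary points. We determine how close an efficient method can come to the global maximum. Under the randomized exponential time hypothesis, for each fixed $\varepsilon>0$, no polynomial-time method distinguishes a maximum of at least $1/2-\varepsilon$ from a maximum of order $1/\sqrt{\ln n}$. The hard markets consist of identically distributed, nonnegatively correlated assets with volatility of order $\sqrt{\ln n}$. The bound is tight up to a constant factor: whenever the maximum is at least $1/n$, a greedy Monte-Carlo procedure attains it in polynomial time to within a factor $O(\sqrt{\ln n})$.

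**Key words:** Monte-Carlo method, portfolio optimization, lognormal returns, hardness of approximation, Ehrhard inequality.

## 1. Introduction

An investor who wants the best chance of reaching a return $R>0$ faces the stochastic programming problem

$$F(x)=P\big(r(x,\xi)\ge R\big)\to\max_{x\in X},\qquad r(x,\xi)=\sum_{i=1}^n x_i\mathrm e^{\xi_i},\tag{1}$$

where $\xi\sim N(\mu,\Sigma)$, the matrix $\Sigma$ is positive definite, $n\ge2$, and

$$X=\Big\{x\ \Big|\ \sum_i x_i=1,\ x\ge0\Big\}.\tag{2}$$

We denote the maximum by $F^*$. Sakalauskas (2004) used this problem to demonstrate his method of ε-feasible Monte-Carlo directions. His convergence theorem concerns stationarity. We ask how far it can be strengthened, by that method or any other, towards a guarantee on the probability attained.

For normal returns the criterion goes back to Roy (1952), and its maximum over (2) is found by convex programming or by inspecting the vertices. For distributions given by finitely many scenarios, related value-at-risk problems are computationally hard (Benati and Rizzi, 2007; Daníelsson *et al.*, 2008). Kao *et al.* (2000) obtained complexity results for an unknown joint distribution with known marginals. For independent Bernoulli returns there is an additive approximation scheme (Daskalakis *et al.*, 2014). None of these results covers (1), and we know of no published hardness result for it. The evident positive result is that the best single asset attains $F^*/n$.

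We show that, when $F^*\ge1/n$, the best approximation factor attainable in polynomial time has order $\sqrt{\ln n}$. The upper bound is unconditional, and the lower bound assumes the randomized exponential time hypothesis.

The upper bound compares (1) with the probability that one holding reaches $R$ by itself. For a fixed portfolio and $R\to\infty$, such a comparison is known (Asmussen and Rojas-Nandayapa, 2008). Ours is between optimal values and holds for every $R$. It rests on the inequality of Ehrhard (1983), and it allows us to apply the covering algorithm of Khuller *et al.* (1999).

The lower bound starts from the theorem of Moshkovitz and Raz (2010). It uses a form of birthday repetition (Aaronson *et al.*, 2014) and the collision value of a projection game (Dinur and Steurer, 2014). A related hardness result, for operator norms, is due to Barak *et al.* (2012). The obstacle in our case is that (2) has no constraints with which to encode a combinatorial problem. We replace constraints by heavy-tailed risk, set at the critical point of the random energy model. There an average of independent lognormal variables concentrates at a fixed fraction of its mean (Bovier *et al.*, 2002).

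Section 2 presents the procedure and its guarantee. Section 3 states the lower bound, and Section 4 builds the markets that yield it. The proofs are collected in the Appendix.

## 2. Optimization Procedure and Accuracy Analysis

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Put $D_i=\xi_i-\xi_1$. Given $D$, the variable $\xi_1$ is normal with some mean $\nu(D)$ and a constant variance $\omega^2>0$. Hence

$$F(x)=E\,\Phi\Big(\frac{\nu(D)+\ln\sum_i x_i\mathrm e^{D_i}-\ln R}{\omega}\Big).\tag{3}$$

On $X$, the first two derivatives of the integrand are bounded by a constant times $\exp(4\max_i|D_i|)$. So $F$ has a Lipschitz gradient with an unbiased estimator of bounded variance, as Sakalauskas (2004) requires.

Stationarity alone gives no guarantee. Take $n=2$, $R=1$, $\xi_1\sim N(-k,1)$ and $\xi_2=-\xi_1-\eta+\eta Z$, where $Z$ is an independent standard normal variable and $0<\eta<2$. By (3), the derivative of $F(1-w,w)$ at $w=0$ is

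$$\varphi(k)\,E(\mathrm e^{D_2}-1\mid\xi_1=0)=\varphi(k)\big(\mathrm e^{-\eta+\eta^2/2}-1\big)<0.$$

Thus $(1,0)$ is a strict local maximum, and its value $\bar\Phi(k)$ can be arbitrarily small. Yet $F(\frac12,\frac12)\to P(\cosh\xi_1>1)=1$ as $\eta\to0$.

To obtain a global guarantee, we introduce

$$H(x)=P\big(\max_i x_i\mathrm e^{\xi_i}\ge R\big),\qquad X_n=\{x\in X\mid nx\in\mathbb Z^n\},\qquad H^*=\max_{x\in X_n}H(x).$$

Clearly $H\le F$. Draw independent trials $\xi^1,\dots,\xi^N$, and let $\widetilde H$ be the corresponding estimator of $H$. For $1\le i,k\le n$, say that the pair $(i,k)$ has *cost* $k$ and *covers* trial $j$ if $(k/n)\exp\xi^j_i\ge R$. The procedure has three steps.

a) Repeatedly choose a pair that covers the most new trials per unit of cost. Stop as soon as the total cost is at least $n$.

b) Form $x'\in X_n$ by adding weight $k/n$ to asset $i$ for each chosen pair except the last, and placing the remainder on asset 1. Form $x''$ by placing all the weight on the asset of the last pair.

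c) Return as $\hat x$ whichever of $x'$, $x''$ has the larger value of $\widetilde H$.

**Theorem 1.** *For every problem* (1),

$$H^*\le F^*\le100\,H^*\sqrt{\ln(n/H^*)}.\tag{4}$$

*Moreover, there are absolute constants $c_1,c_2>0$ such that, if $N\ge c_1n\sqrt{\ln(n/F^*)}/F^*$, then with probability at least $1-\mathrm e^{-n}$,*

$$F(\hat x)\ge\frac{c_2F^*}{\sqrt{\ln(n/F^*)}}.\tag{5}$$

The theorem needs no bound on the volatilities and no sign condition on the correlations. The procedure uses the sample only through the comparisons $\xi_i^j\ge\ln(nR/k)$. The density of $\xi_i$ is at most $\Sigma_{ii}^{-1/2}$, so for rational data polynomially many bits decide all these comparisons, except with exponentially small probability. The running time is therefore polynomial in $N$ and the input length.

## 3. Lower Bound

The *randomized exponential time hypothesis* asserts that no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $s$ variables and clauses in time $2^{o(s)}$ (see Impagliazzo *et al.*, 2001).

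**Theorem 2.** *Assume the randomized exponential time hypothesis, and let $0<\varepsilon<1/2$. There is a constant $C$ such that no bounded-error randomized algorithm running in time $n^{O((\ln n)^{1/5})}$ distinguishes, for all large $n$, between the cases*

$$F^*\ge\frac12-\varepsilon\qquad\text{and}\qquad F^*\le\frac{C}{\sqrt{\ln n}}.\tag{6}$$

*This holds even for rational data of length polynomial in $n$ with the following properties:*

A) *all the $\xi_i$ have the same law, with variance of order $\ln n$, and $E\mathrm e^{\xi_i}=R=1$;*

B) *the entries of $\Sigma$ are nonnegative and its eigenvalues are at least 1.*

The same bound applies to finding a portfolio. A portfolio with $F\ge2C/\sqrt{\ln n}$ can be told from one with $F\le C/\sqrt{\ln n}$ by $O(\ln n)$ trials. Finite precision suffices, because by B the density of $\ln r(x,\xi)$ is at most $\sqrt n$. Taking $\varepsilon=0.01$ gives the following statement.

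**Corollary.** *There are absolute constants $c',C'>0$ with the following property. On problems with $F^*\ge1/n$, a portfolio with $F\ge c'F^*/\sqrt{\ln n}$ can be found in randomized polynomial time. Under the randomized exponential time hypothesis, no such method attains $C'F^*/\sqrt{\ln n}$ for all large $n$, even on problems with $F^*\ge0.49$.*

In particular, the bound applies to gradient search with any restarts, step lengths and sample sizes, as long as the total work is polynomial.

Above the level $1/2$ in (6), the dependence on $n$ disappears. Consider the linear program

$$\sum_{j=1}^N\min\Big\{1,\ \sum_iu_i(\exp\xi^j_i-R)\Big\}\to\max_{u\ge0},\tag{7}$$

which is a form of the CVaR approximation (Rockafellar and Uryasev, 2000). Take its solution of least norm and scale it to a portfolio $\check x$. If that solution is zero, let $\check x$ be arbitrary. Here we assume exact samples and an exact solution of (7).

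**Proposition.** *If $F^*\ge p>1/2$, then $EF(\check x)\ge\gamma(p)-n/(N+1)$, where, with $T\sim N(0,1)$,*

$$\gamma(p)=\sup_{\tau>0}E\min\{1,\tau(T+\Phi^{-1}(p))\}>0.$$

## 4. Counterexample

A *label cover* instance is a bipartite multigraph with alphabets $\mathcal L,\mathcal L'$ and a map $\pi_\alpha:\mathcal L\to\mathcal L'$ for each edge $\alpha$. A labelling $L$ assigns elements of $\mathcal L$ to the left vertices and elements of $\mathcal L'$ to the right vertices. It satisfies $\alpha=(c,w)$ if $\pi_\alpha(L(c))=L(w)$. The *value* of the instance is the largest fraction of edges that one labelling satisfies.

We use the following theorem of Moshkovitz and Raz (2010). For any $\epsilon_0=\epsilon_0(s)>0$, a 3-CNF formula of size $s$ reduces to an instance with at most $s^{1+o(1)}\mathrm{poly}(1/\epsilon_0)$ edges and alphabets of size at most $\exp(\mathrm{poly}(1/\epsilon_0))$. The value is 1 if the formula is satisfiable and at most $\epsilon_0$ otherwise. The reduction takes time polynomial in these sizes.

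Take $\epsilon_0=1/\ln^2s$ and $A=\lceil s^{1/5}\rceil$. Replicate the edges equally until there are at least $s$. Then delete fewer than $A$ edges so that their number is $m=At$ for an integer $t$, and discard isolated vertices. For an unsatisfiable formula the value is now at most $\delta^2$, where $\delta=2/\ln s$. Split the edges into $t$ groups of size $A$.

Denote the degrees by $d_c,d_w$. Let $\mathbf 1_{w,k}$ be the coordinate vectors indexed by right vertices $w$ and labels $k\in\mathcal L'$. For an edge $\alpha$ with left end $c$ and for $l\in\mathcal L$, put

$$b_{\alpha,l}=\frac1{d_c}\sum_{\alpha'=(c,w)}\sqrt{\frac m{d_w}}\ \mathbf 1_{w,\pi_{\alpha'}(l)},$$

where the sum runs over all edges at $c$.

Fix a rational $\theta\in(0,\varepsilon]$ and a positive integer $\beta$ with $\Phi(\beta)\ge\mathrm e^{-\theta^2/2}$. Let $\sigma$ be the least positive integer with $2^{\sigma^2/2}\ge(A|\mathcal L|)^t$. Choose a multiple $M$ of $A^t$ such that

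$$\mathrm e^{(\sigma+\beta)^2/2}\le M\le3\,\mathrm e^{(\sigma+\beta)^2/2}.\tag{8}$$

The market has $M$ *sectors*. Each sector carries a tuple $(\alpha_1,\dots,\alpha_t)$ with one edge from each group, and all tuples occur equally often. The sector contains one asset $i$ for each $(l_1,\dots,l_t)\in\mathcal L^t$. To this asset we attach the vectors

$$a_i=\frac1t\sum_{j=1}^tb_{\alpha_j,l_j},\qquad\tilde a_i=\Big(a_i,\ \sqrt{2A-|a_i|^2}\ \mathbf 1_i\Big),$$

where $\mathbf 1_i$ is a new coordinate vector. Lemma 4 shows that $|a_i|^2\le A$.

Let $G$ be a standard normal vector. For each sector $v$ let $Z_v$ be a standard normal variable, with $G$ and all the $Z_v$ independent. The return of asset $i$ in sector $v$ is

$$\mathrm e^{\xi_i}=V_iY_v,\qquad V_i=\mathrm e^{\theta\langle\tilde a_i,G\rangle-\theta^2A},\qquad Y_v=\mathrm e^{\sigma Z_v-\sigma^2/2},\tag{9}$$

and $R=1$. There are $n=M|\mathcal L|^t$ assets. As $s\to\infty$,

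$$t=s^{4/5+o(1)},\qquad\sigma=s^{2/5+o(1)},\qquad\sigma^2/2\le\ln n\le(1+o(1))\sigma^2.\tag{10}$$

The factors $Y_v$ hold every portfolio below its mean, except with probability $O(1/\sigma)$, and they penalize concentration on few sectors. To do better, the investor needs a widely spread portfolio that remains exposed to $G$. Such a portfolio exists exactly when the formula is satisfiable.

## 5. Conclusion

Under the randomized exponential time hypothesis, the best polynomial-time approximation factor for problem (1) with $F^*\ge1/n$ has order $\sqrt{\ln n}$. A greedy Monte-Carlo procedure attains this order, whereas a stationary point can be arbitrarily poor even for two assets. The result is asymptotic, and we have not optimized the constants. The hard markets have growing volatility, so the lower bound makes no claim about bounded volatility.

## Appendix

We first record the standard facts used. The inequality of Ehrhard (1983) states that, for a nondegenerate Gaussian measure $P$, nonempty convex sets $K_1,K_2$ and $0<\lambda<1$,

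$$\Phi^{-1}P\big(\lambda K_1+(1-\lambda)K_2\big)\ge\lambda\,\Phi^{-1}P(K_1)+(1-\lambda)\,\Phi^{-1}P(K_2).$$

For $z\ge0$ we have $\bar\Phi(z)\le\mathrm e^{-z^2/2}$ and $z\le\varphi(z)/\bar\Phi(z)\le z+1$. Hoeffding's lemma gives $E\mathrm e^{\lambda(W-EW)}\le\mathrm e^{\lambda^2d^2/8}$ for $W\in[0,d]$. Gaussian concentration gives $P(f(G)\ge Ef(G)+z)\le\mathrm e^{-z^2/(2d^2)}$ for a $d$-Lipschitz function $f$. For the last two facts and Bernstein's inequality, see Boucheron *et al.* (2013).

In Lemmas 1 and 2 and in the proof of Theorem 1, we shift $\mu$ so that $R=1$, and we write $h=H^*$.

**Lemma 1.** *There are numbers $u_i\in[0,\ln n]$ such that the event $K=\{\xi_i<u_i\text{ for all }i\}$ satisfies*

A) $P(K)\ge1-6h$;

B) $P(K,\ \xi_i\ge u)\le4h\mathrm e^{-u}$ *for all $i$ and all $u\ge0$.*

*Proof.* Extend $H$ by the same formula to $y\in\{1/n,2/n,\dots,1\}^n$. Partition the assets into groups of total weight at most 1, merging groups for as long as possible. At most one group then has weight at most $1/2$, so there are at most $2\sum y_i+1$ groups. Each can be completed to a point of $X_n$. The union bound gives

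$$H(y)\le\Big(2\sum y_i+1\Big)h.$$

Choose $y$ to maximize $H(y)-4h\sum y_i$. Comparison with $(1/n,\dots,1/n)$ shows that the maximum is at least $-4h$. Hence $\sum y_i\le5/2$ and $H(y)\le6h$. This is A with $u_i=-\ln y_i$.

If $u\ge u_i$, the probability in B is zero. Otherwise raise $y_i$ to $\lceil n\mathrm e^{-u}\rceil/n$. Since $y_i\ge1/n$, the increase is at most $\mathrm e^{-u}$, while $H$ grows by at least $P(K,\xi_i\ge u)$. Maximality gives B. ∎

**Lemma 2.** *If $h\le1/4$, then for every $i$,*

$$J_i:=E\big[(\mathrm e^{\xi_i}-1)_+;K\big]\le17h\Big(1+\sqrt{2\ln(n/h)}\Big).$$

*Proof.* We may assume $u_i>0$. For $0\le u<u_i$, write $P(K,\xi_i\ge u)=\bar\Phi(\kappa(u))$. These events are the sections of a convex set in the variables $(\xi,u)$, so $\kappa$ is convex by Ehrhard's inequality. Also $\kappa>0$, since $P(\xi_i\ge0)\le h$. We have

$$J_i=\int_0^{u_i}\mathrm e^u\bar\Phi(\kappa(u))\,du.$$

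The integrand is continuous and tends to zero at $u_i$. It therefore attains its maximum $g>0$ at some $u^*\in[0,u_i)$, and $g\le4h$ by Lemma 1. Put $z=\kappa(u^*)$ and $\lambda=\varphi(z)/\bar\Phi(z)$.

For $u\ge0$ near $u^*$ we have $\kappa(u)\ge\bar\Phi^{-1}(g\mathrm e^{-u})$, with equality at $u^*$. The right side has derivative $1/\lambda$ there. By convexity, $\kappa(u)\ge z+(u-u^*)/\lambda$ on all of $[0,u_i)$. Consequently,

$$J_i\le\int_{-\infty}^\infty\mathrm e^u\,\bar\Phi\Big(z+\frac{u-u^*}\lambda\Big)du=\mathrm e^{u^*-\lambda z+\lambda^2/2}=\sqrt{2\pi}\,g\lambda\,\mathrm e^{(\lambda-z)^2/2}\le\sqrt{2\pi\mathrm e}\ g(1+z).$$

Since $\bar\Phi(z)=g\mathrm e^{-u^*}\ge g/n$, we have $z\le\sqrt{2\ln(n/g)}$. For $n\ge2$, the function $g(1+\sqrt{2\ln(n/g)})$ increases on $(0,1]$. The claim follows from $g\le4h$ and $4\sqrt{2\pi\mathrm e}<17$. ∎

**Lemma 3.** *Let $Y=\mathrm e^{\sigma Z-\sigma^2/2}$ with $Z\sim N(0,1)$, and let $y>0$. Then*

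A) $E[Y;Z\le z]=\Phi(z-\sigma)$ *for every $z$;*

B) $E\min(yY,1)\ge y\,\Phi\big(\ln(1/y)/\sigma-\sigma/2\big)$;

C) $E\big[\min(yY,1)^2\big]\le y/\sigma$.

*Proof.* Under the probability measure $Y\,dP$, the variable $Z$ is $N(\sigma,1)$. This gives A, and B follows by restricting to the event $yY\le1$. Under the same measure, $\ln(yY)$ has density at most $1/(\sigma\sqrt{2\pi})$. Since $\min(yY,1)^2=yY\mathrm e^{-|\ln(yY)|}$, the left side of C is at most $2y/(\sigma\sqrt{2\pi})$. ∎

**Lemma 4.** *The vectors of Section 4 have the following properties.*

A) $|a_i|^2\le A$.

B) *Suppose the formula is unsatisfiable, $\Delta>0$, and $x\in X$ gives each sector a weight of at most $\mathrm e^\Delta/M$. Then*

$$\Big|\sum_ix_ia_i\Big|\le\delta+\sqrt{\frac{\Delta A}{2t}}.$$

C) *Suppose the formula is satisfiable. Then there are a unit vector $\bar b$ and an asset $i(v)$ in each sector $v$ such that $\langle a_{i(v)},\bar b\rangle=1$ and, for every $v'$,*

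$$\frac1M\sum_v\exp\Big(\theta^2\big(\langle a_{i(v)},a_{i(v')}\rangle-1\big)\Big)\le\exp\frac{A^2}{8t}.$$

*Proof.* Let $u\ge0$ be a vector with $|u|\le1$, and let $u_w$ be its block at the right vertex $w$. Put $g(\alpha)=\max_l\langle b_{\alpha,l},u\rangle$. By Jensen's inequality,

$$g(\alpha)^2\le\frac1{d_c}\sum_{\alpha'=(c,w)}\frac m{d_w}|u_w|^2,\qquad\text{so}\qquad\sum_\alpha g(\alpha)^2\le m.\tag{11}$$

The edges of a tuple are distinct, so the Cauchy–Schwarz inequality gives $\langle a_i,u\rangle\le\sqrt{m/t}$. Taking $u=a_i/|a_i|$ proves A.

For any function $f$ on the edges with $0\le f\le g$, let $f_v$ be its average over the tuple of sector $v$, and let $\bar f$ be its average over all edges. In a uniformly random sector the edges $\alpha_j$ are independent and uniform in their groups. Apply Hoeffding's lemma in each group and use (11). This gives

$$\frac1M\sum_v\mathrm e^{\lambda(f_v-\bar f)}\le\exp\frac{\lambda^2m}{8t^2}=\exp\frac{\lambda^2A}{8t}.\tag{12}$$

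For a labelling $L$ of the left vertices, put $\bar b=m^{-1}\sum_{\alpha=(c,w)}b_{\alpha,L(c)}$. Its coordinate $(w,k)$ equals $d_{wk}/\sqrt{md_w}$, where $d_{wk}$ counts the edges $\alpha=(c,w)$ at $w$ with $\pi_\alpha(L(c))=k$. Hence

$$|\bar b|^2\le\frac1m\sum_w\max_kd_{wk},\tag{13}$$

and the right side is at most the value of the instance.

To prove B, take the unit vector $u$ in the direction of $\sum x_ia_i$. Let $L(c)$ attain the maximum defining $g$ on the edges at $c$. By (13), $\bar g=\langle\bar b,u\rangle\le\delta$. If $y_v$ are the sector weights, Jensen's inequality and (12) give, for $\lambda>0$,

$$\Big|\sum_ix_ia_i\Big|\le\sum_vy_vg_v\le\delta+\frac\Delta\lambda+\frac{\lambda A}{8t}.$$

Minimizing over $\lambda$ yields B.

To prove C, take a labelling $L$ that satisfies every edge, and let $i(v)$ be the asset whose labels agree with $L$. Then $\bar b=\sum_w\sqrt{d_w/m}\,\mathbf 1_{w,L(w)}$ is a unit vector, and $\langle b_{\alpha,L(c)},\bar b\rangle=1$ for every edge. Apply (12) with $u=a_{i(v')}/\sqrt A$, $f(\alpha)=\langle b_{\alpha,L(c)},u\rangle$ and $\lambda=\theta^2\sqrt A$. ∎

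### Proof of Theorem 1

The first inequality in (4) is clear. The second is trivial for $h>1/4$, so assume $h\le1/4$.

Fix $x\in X$ and put $B=K\cap\{r(x,\xi)\ge1\}$. Since $E[r(x,\xi)-1;B]\ge0$, some asset $i$ has $E[\mathrm e^{\xi_i}-1;B]\ge0$. Recall that $P(\xi_i\ge0)\le h$, and define $u_0>0$ by $P(\xi_i\ge-u_0)=\mathrm eh$. Then

$$(1-\mathrm e^{-u_0})\big(P(B)-\mathrm eh\big)\le E\big[(1-\mathrm e^{\xi_i})_+;B\big]\le J_i.\tag{14}$$

If $u_0\ge1/2$, this gives $P(B)\le\mathrm eh+2.6J_i$.

If $u_0<1/2$, log-concavity of the normal tail gives $P(\xi_i\ge u)\le h\mathrm e^{-u/u_0}$ for $u\ge0$. Hence $J_i\le hu_0/(1-u_0)\le2hu_0$. Since $1-\mathrm e^{-u_0}\ge u_0/2$, inequality (14) gives $P(B)\le(\mathrm e+4)h$.

In both cases, Lemmas 1 and 2 yield

$$F(x)\le6h+P(B)\le53h+63h\sqrt{\ln(n/h)}.$$

As $\sqrt{\ln(n/h)}\ge\sqrt{\ln8}>1.44$, this proves (4).

For $\rho=F^*/h$, inequality (4) reads $\rho^2\le10^4(\ln(n/F^*)+\ln\rho)$. Since $\ln\rho\le\rho$ and $\ln(n/F^*)\ge\ln2$, it follows that

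$$h\ge\frac{c_0F^*}{\sqrt{\ln(n/F^*)}}\tag{15}$$

for an absolute constant $c_0>0$.

Next we use the argument of Khuller *et al.* (1999). A maximizer of $\widetilde H$ on $X_n$ is a family of pairs of total cost $n$. Say it covers $Q$ trials. If the procedure has so far covered $Q-d$ trials, some pair covers at least $d/n$ new trials per unit of cost. A step of cost $k$ therefore multiplies a positive deficit $d$ by at most $1-k/n$, and the final deficit is at most $Q/\mathrm e$. Every covered trial is counted in $\widetilde H(x')$ or $\widetilde H(x'')$, so

$$\widetilde H(\hat x)\ge\tfrac12(1-1/\mathrm e)\max_{X_n}\widetilde H.$$

Finally, $|X_n|\le4^n$. By Bernstein's inequality, $|\widetilde H-H|\le h/20$ throughout $X_n$, except with probability $2\cdot4^n\mathrm e^{-Nh/1000}$. This is at most $\mathrm e^{-n}$ when $N\ge3000n/h$. Outside the exceptional event,

$$F(\hat x)\ge H(\hat x)\ge(0.316\cdot0.95-0.05)h\ge h/4.$$

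Together with (15), this gives (5). ∎

### Proof of Theorem 2

Consider the market (9). All limits are taken as $s\to\infty$, and the estimates are uniform in the formula and the portfolio.

Each $\xi_i$ has variance $\sigma^2+2\theta^2A$, and $E\mathrm e^{\xi_i}=1$. The covariances are nonnegative rationals of length polynomial in $s$. The coordinates $\mathbf 1_i$ ensure that all eigenvalues are at least $\theta^2A$. Thus properties A and B of the theorem hold for large $s$, and the data can be computed in time polynomial in $n$.

*The satisfiable case.* Give weight $1/M$ to each asset $i(v)$ of Lemma 4C. Extend $\bar b$ by zeros in the new coordinates, and put

$$V_0=\mathrm e^{\theta\langle\bar b,G\rangle-\theta^2/2},\qquad U_v=V_{i(v)}/V_0,\qquad S=\frac1M\sum_vU_v.$$

Since $|\tilde a_{i(v)}-\bar b|^2=2A-1$, each $U_v$ is lognormal with mean 1. Moreover,

$$EU_vU_{v'}=\exp\Big(\theta^2\big(\langle\tilde a_{i(v)},\tilde a_{i(v')}\rangle-1\big)\Big).$$

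Treating the diagonal terms separately, we obtain from Lemma 4C and (10) that

$$ES^2\le\mathrm e^{A^2/(8t)}+\mathrm e^{2A}/M\to1.$$

Hence $S\to1$ in probability.

Put $W=\sum_v\min(U_vY_v/M,1)$, so that $r\ge V_0W$. Lemma 3C gives $\operatorname{Var}(W\mid G)\le S/\sigma$. Lemma 3B and (8) give

$$E(W\mid G)\ge\frac1M\sum_vU_v\,\Phi\Big(\beta-\frac{\ln U_v}\sigma\Big)\ge\Phi(\beta)S-\frac1{\sigma M}\sum_vU_v|\ln U_v|.$$

Under the measure $U_v\,dP$, the variable $\ln U_v$ is normal with mean in $[0,A]$ and variance at most $2A$. So $EU_v|\ln U_v|\le A+\sqrt{2A}=o(\sigma)$. It follows that $W$ is at least $\Phi(\beta)$ minus a term tending to zero in probability. The law of $V_0$ is continuous and does not depend on $s$. Therefore

$$\liminf F^*\ge P\big(V_0\Phi(\beta)>1\big)\ge\bar\Phi(\theta)>\tfrac12-\varepsilon.$$

*The unsatisfiable case.* Fix $x\in X$, and put $\tau=\bar\Phi(\beta)/4$ and $z=\sigma-\ln\sigma$.

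First we remove the concentrated part of $x$. Call a sector *heavy* if its weight exceeds $\mathrm e^{-z^2/2}$. There are at most $\mathrm e^{z^2/2}$ heavy sectors, so the probability that one of them has $Z_v>z$ is at most $1/\sigma$. By Lemma 3A, the return from the heavy sectors with $Z_v\le z$ has mean at most $\Phi(-\ln\sigma)=o(1/\sigma)$. By Markov's inequality, it exceeds $\tau$ with probability $o(1/\sigma)$.

Form $x'$ by withdrawing the weight of the heavy sectors and distributing it equally among all assets. For large $s$,

$$F(x)\le2/\sigma+P\big(r(x',\xi)\ge1-\tau\big).\tag{16}$$

By (8), every sector has weight at most $\mathrm e^{-z^2/2}+1/M\le\mathrm e^{2\sigma\ln\sigma}/M$ in $x'$.

Second we bound the effect of $G$. Now put $S(G)=\sum_ix_i'V_i$, and let

$$\mathcal G=\big\{G:\ |\langle\tilde a_i,G\rangle|\le3\sigma\sqrt A\text{ for all }i\big\}.$$

The complement of $\mathcal G$ has probability at most $2n\mathrm e^{-9\sigma^2/4}\le\mathrm e^{-\sigma^2}$. The function $\ln S$ is convex, and

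$$\nabla\ln S=\theta\sum_ix_i''\tilde a_i,\qquad x_i''=x_i'V_i/S.$$

On $\mathcal G$ we have $x_i''\le\mathrm e^{6\sigma\sqrt A}x_i'$. So the portfolio $x''$ has sector weights at most $\mathrm e^\Delta/M$, where $\Delta=7\sigma\sqrt A$. Lemma 4B, together with a direct bound on the coordinates $\mathbf 1_i$, gives on $\mathcal G$

$$|\nabla\ln S|\le\delta+\sqrt{\frac{\Delta A}{2t}}+\sqrt{\frac{2A\mathrm e^\Delta}M}\le2\delta.$$

The last step uses $\Delta A/t=s^{-1/10+o(1)}$ and $\Delta=o(\sigma^2)$.

Let $f$ be the supremum of the tangent planes of $\ln S$ at the points of $\mathcal G$. Then $f$ is $2\delta$-Lipschitz, equals $\ln S$ on $\mathcal G$, and is at most $\ln S$ everywhere. In particular, $Ef\le\ln ES=0$. Since $\delta=2/\ln s$, Gaussian concentration gives

$$P(S>1+\tau)\le\mathrm e^{-\sigma^2}+\exp\Big(-\frac{\ln^2(1+\tau)\ln^2s}{32}\Big)=o(1/\sigma).\tag{17}$$

Third we condition on a value of $G$ with $S\le1+\tau$. Put $y_v=\sum_{i\in v}x_i'V_i$, so that $r(x',\xi)=\sum_vy_vY_v$, and define

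$$W=\sum_v\min(y_vY_v,1)\,\mathbb 1\{Z_v\le\sigma+\beta\}.$$

By Lemma 3,

$$E(W\mid G)\le(1+\tau)(1-4\tau)\le1-3\tau,\qquad\operatorname{Var}(W\mid G)\le2/\sigma.$$

By (8), the probability that some $Z_v$ exceeds $\sigma+\beta$ is at most $2/\sigma$. If none does, then $r(x',\xi)\ge1-\tau$ implies $W\ge1-\tau$. By Chebyshev's inequality, the latter event has conditional probability at most $1/(2\tau^2\sigma)$. Combining this with (16), (17) and (10), we obtain

$$F(x)\le\frac{5+1/(2\tau^2)}\sigma\le\frac C{\sqrt{\ln n}},$$

where $C$ depends only on $\varepsilon$.

*Running time.* We have $\ln n=s^{4/5+o(1)}$. An algorithm as in the theorem would therefore decide satisfiability in time $\exp(s^{24/25+o(1)})$, contrary to the hypothesis. ∎

### Proof of the Proposition

The first step follows the idea of Kwapień (1994). Let $x^*$ be optimal, and write $r=r(x^*,\xi)$. The function $\psi(y)=\Phi^{-1}P(r\le y)$ is continuous and strictly increasing for $y>0$. It is concave by Ehrhard's inequality, because $r$ is convex in $\xi$. The variable $T=\psi(r)$ is standard normal, and $\psi(R)\le-\Phi^{-1}(p)$. Hence, for some $k>0$,

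$$T+\Phi^{-1}(p)\le\psi(r)-\psi(R)\le k(r-R).$$

Substituting $u=\tau kx^*$ in (7) shows that the expected optimal value is at least $\gamma(p)$ per trial. Also $\gamma(p)>0$, since the expectation defining it, divided by $\tau$, tends to $\Phi^{-1}(p)>0$ as $\tau\to0$.

The second step is the leave-one-out argument (see Vapnik, 1998). Solve (7) with $N+1$ trials. Let $u$ be the solution of least norm, and let $m_j$ be the inner sum for trial $j$. Scaling $u$ up cannot improve the objective, so $\sum_{j:\,m_j<1}m_j\le0$. The optimal value is therefore at most the number of indices with $m_j\ge1$. Almost surely at most $n$ of these have $m_j=1$, because the return vectors have a density.

If $m_j>1$, deleting trial $j$ changes the objective near $u$ only by a constant. By concavity, $u$ remains the solution of least norm. Thus the portfolio computed from the other $N$ trials reaches $R$ on trial $j$. By symmetry of the trials, $(N+1)EF(\check x)\ge(N+1)\gamma(p)-n$. ∎
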